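\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title[Self-normalized sums in monotone and Boolean probability]{Self-normalized Sums in Monotone and Boolean Probability Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the self-normalized limit theorems of classical and free probability do not carry over to the other natural notions of independence. Consider identically distributed summands with mean zero, unit variance, and compact support not containing zero. Under monotone or anti-monotone independence, the self-normalized sum converges to the semicircle law of variance $2$ instead of the arcsine law, and the Kolmogorov distance is $O((\log n)^{-2})$. If the distribution is symmetric, no polynomial rate holds. If it is supported in $\{5/6\le x^2\le 7/6\}$, the distance is asymptotic to $c_*(\log n)^{-2}$ with an explicit constant $c_*\approx0.480$. Under Boolean independence, the self-normalized sum grows like $n^{1/4}$.
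\end{abstract}

\maketitle

\section{Introduction}

For self-adjoint elements $X_1,X_2,\dots$ of a $C^*$-probability space $(\mathcal A,\varphi)$, put
\begin{equation}\label{def}
S_n:=\sum_{j=1}^nX_j,\qquad V_n^2:=\sum_{j=1}^nX_j^2,\qquad B_n^2:=\varphi(V_n^2),\qquad U_n:=V_n^{-1/2}S_nV_n^{-1/2}.
\end{equation}
Neufeld \cite{Neu} introduced the \emph{self-normalized sum} $U_n$ and proved that, for free summands, it behaves like $S_n/B_n$. We ask how far this result extends beyond freeness. For each of the other non-classical natural independences the limit turns out to change, and in the monotone case we prove a sharp logarithmic lower bound on the rate of convergence.

\subsection{Self-normalized sums in classical and free probability theory}

For classical i.i.d.\ summands, Gin\'e, G\"otze, and Mason \cite{GGM} showed that $S_n/V_n$ is asymptotically standard normal exactly for centered laws in the domain of attraction of the normal law. Bentkus and G\"otze \cite{BG} obtained the rate $n^{-1/2}$ under a third moment.

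Let $\mu_n$ be the distribution of $U_n$ with respect to $\varphi$, let $\Delta$ be the Kolmogorov distance, and let $\omega_t$ be the centered semicircle law of variance $t$. For free, identically distributed, bounded summands with mean zero and unit variance, and for a faithful trace $\varphi$, \cite[Corollary 1.3]{Neu} gives
\begin{equation}\label{free}
\Delta(\mu_n,\omega_1)\le C\|X_1\|^3\,\frac{\log n}{\sqrt n},
\end{equation}
together with convergence of all moments. The proof joins the central limit theorem for $S_n$ to the law of large numbers for $V_n^2$. Cauchy transforms play the role of Slutsky's theorem.

By Muraki's classification \cite{Mur03}, there are just three further natural independences: monotone, anti-monotone, and Boolean. The two ingredients of the above argument are available for all of them. For centered, identically distributed, bounded summands, $V_n^2/B_n^2$ has mean $1$ and variance $O(1/n)$. The sum $S_n/B_n$ converges to the arcsine law of variance $1$ in the first two cases \cite{Mur01}, at a polynomial rate \cite{ASW}, and to the symmetric Bernoulli law in the third \cite{SW}; see \cite{MS} for Boolean rates. One would therefore expect analogs of \eqref{free} with these limits. We know of no earlier work on $U_n$ in these settings.

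\subsection{The remaining independences -- Main results}

For $0<a\le b<\infty$, we call a probability measure \emph{$(a,b)$-admissible} if it has mean zero and is supported in $\{a\le|x|\le b\}$. It is \emph{admissible} if this holds for some $a,b$. The state $\varphi$ need not be faithful or tracial. Throughout, we assume that $V_n^2$ is invertible in $\mathcal A$. For admissible distributions this is automatic in the standard realizations, and $\mu_n$ does not depend on the realization; see Section \ref{models}.

Our first result says that self-normalization replaces the arcsine law by a semicircle law and doubles the variance.

\begin{theorem}\label{upper}
Let $(X_j)_{j\in\mathbb N}$ be monotone or anti-monotone independent with $(a,b)$-admissible, not necessarily identical, distributions. Then
\[
\Delta(\mu_n,\omega_2)\le\frac{c}{(\log n)^2}\qquad\text{for } n\ge n_0,
\]
where $c$ is an absolute constant and $n_0$ depends only on $a$ and $b$. Moreover, all moments of $\mu_n$ converge to those of $\omega_2$.
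\end{theorem}

This rate cannot be improved. The next theorem covers the symmetric Bernoulli law as well as some laws with smooth densities, so the slow convergence is not a lattice effect.

\begin{theorem}\label{sharp}
Let $(X_j)_{j\in\mathbb N}$ be monotone or anti-monotone independent with a common distribution $\nu$ of mean zero and unit variance, supported in $\{5/6\le x^2\le7/6\}$. Then
\[
\lim_{n\to\infty}(\log n)^2\,\Delta(\mu_n,\omega_2)=c_*:=\frac4\pi\,\max_{u>0}\,u\arcsin(e^{-u})\approx0.480.
\]
\end{theorem}

We do not know whether this limit holds for all admissible laws. For symmetric ones, we can at least rule out every polynomial rate.

\begin{theorem}\label{nopoly}
Let $(X_j)_{j\in\mathbb N}$ be monotone or anti-monotone independent with a common symmetric admissible distribution. Then $n^{\epsilon}\Delta(\mu_n,\omega_2)\to\infty$ for every $\epsilon>0$.
\end{theorem}

In the Boolean case, all mass escapes to infinity.

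\begin{prop}\label{boole}
Let $(X_j)_{j\in\mathbb N}$ be Boolean independent with a common admissible distribution $\nu$ of unit variance. Then the distribution of $n^{-1/4}U_n$ converges weakly to $\frac12(\delta_{-\vartheta}+\delta_\vartheta)$ for some $\vartheta>0$. If $\nu$ is symmetric, then $\vartheta^2=\int|x|\,\nu(dx)$.
\end{prop}

The failure of Slutsky's argument has a simple source. In the monotone case, $V_n^2/B_n^2$ is close to $1$ on the vacuum vector, but not on the vectors that $S_n$ creates from it. For Bernoulli summands, the vector created by the $j$-th summand from the end is an eigenvector of $V_n^2$ with eigenvalue $j$. Hence $\varphi(U_n^2)=n^{-1/2}\sum_{j\le n}j^{-1/2}\to2$.

To prove the theorems, we show that the reciprocal Cauchy transform of $\mu_n$ follows an autonomous differential equation in the time $\log n$. Its attracting fixed point corresponds to $\omega_2$, and the attraction degenerates at the edges $\pm2\sqrt2$. After a change of variables, this is Loewner's equation with a square-root driving function, which was integrated for real parameters by Kager, Nienhuis, and Kadanoff \cite{KNK}. We also borrow the classical description of the square root of an operator by an extension problem on a half-line; see \cite{CS}. Corrections of order $(\log n)^{-2}$ are familiar from finite sections of Hardy-type inequalities \cite{Wilf}.

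\subsection*{Organization}
Section \ref{prelim} contains the operator model and basic estimates. The differential equation is derived in Section \ref{flow}. Theorem \ref{upper} is proved in Section \ref{secupper}, Theorems \ref{sharp} and \ref{nopoly} in Section \ref{seclower}, and Proposition \ref{boole} in Section \ref{secboole}.

\section{Preliminaries}\label{prelim}

Inner products are linear in the second argument, and $\xi\eta^*$ is the operator $\ip{\eta}{\cdot\,}\xi$. We write $c,c_1$ for positive absolute constants. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $a$ and $b$. Both $c$ and $C$ may change from line to line. The Cauchy transform of $\mu$ is $G_\mu(z)=\int(z-t)^{-1}\mu(dt)$, and $\C^+$ is the upper half-plane.

\subsection{Independence and the operator model}\label{models}

Consider a mixed moment $\varphi(X_{i_1}^{k_1}\cdots X_{i_r}^{k_r})$ with all $k_l\ge1$ and distinct neighboring indices. The variables are \emph{Boolean independent} if it always equals $\prod_l\varphi(X_{i_l}^{k_l})$. They are \emph{monotone} (\emph{anti-monotone}) \emph{independent} if $X_{i_l}^{k_l}$ may be replaced by $\varphi(X_{i_l}^{k_l})$ whenever $i_l$ is larger (smaller) than its neighbors.

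In each case the individual distributions $\nu_j$ determine all mixed moments. Approximating $t^{-1/4}$ by polynomials on a compact subinterval of $(0,\infty)$, we see that they determine $\mu_n$. Reversing the order of $X_1,\dots,X_n$ preserves $U_n$ and exchanges monotone and anti-monotone independence. So in Sections \ref{prelim}--\ref{seclower} we may use the following standard anti-monotone model; compare \cite{Mur01,Fra}.

Let the $\nu_j$ be $(a,b)$-admissible. Let $\mathcal H_m:=L^2(\nu_1\otimes\dots\otimes\nu_m)$, let $\Omega$ be the constant function $1$, and let $\varphi=\ip{\Omega}{\cdot\,\Omega}$. Denote by $\Pi_j$ the orthogonal projection that integrates out $x_1,\dots,x_{j-1}$. Thus $1=\Pi_1\ge\dots\ge\Pi_{m+1}=P:=\Omega\Omega^*$. Set
\[
X_j:=x_j\Pi_j,\qquad E_j:=\Pi_j-\Pi_{j+1},\qquad N:=\sum_{j=1}^m\Pi_j=\sum_{j=1}^mjE_j+mP .
\]
We regard $S_m,V_m,U_m$ as operators on $\mathcal H_m$, with $\mathcal H_0=\C$ and $S_0=V_0=0$. Since $a^2N\le V_m^2\le b^2N$ and $N\ge1$, the operator $V_m$ is invertible for $m\ge1$.

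Under the identification $\mathcal H_{m+1}=L^2(\nu_{m+1};\mathcal H_m)$, the operators $S_{m+1}$ and $V_{m+1}^2$ act in the fiber over $x=x_{m+1}$ as
\begin{equation}\label{fiber}
S_m+xP\qquad\text{and}\qquad V_m^2+x^2P .
\end{equation}
We write $\E$ for integration over the fiber variable $x$. For $k\ge0$, let $f_0(k):=k^2$ and $f_m(k):=1/\ip{\Omega}{(k^2+V_m^2)^{-1}\Omega}$. The resolvent formula for rank-one perturbations gives
\begin{equation}\label{frec}
\frac1{f_m(k)}=\E\,\frac1{f_{m-1}(k)+x^2},\qquad m\ge1.
\end{equation}

\subsection{Basic estimates}

Put $\Lambda:=V_m^2/B_m^2$ and $\eps_m:=(\log(m+1)/m)^{1/2}$.

\begin{lem}\label{basic}
\textup{(i)} We have $\|U_m\|\le2\sqrt2\,b/a$.

\textup{(ii)} We have $\ip{\Omega}{(\Lambda-1)^2\Lambda^{-1}\Omega}=\ip{\Omega}{\Lambda^{-1}\Omega}-1=O(\eps_m^2)$.

\textup{(iii)} Let $\phi$ be a fixed smooth real function on $(0,\infty)$ such that $\phi(1)=0$ and $\phi(t)/(t^{1/2}+t^{-1/2})$ is bounded. Then $\|\phi(\Lambda)\Omega\|=O(\eps_m)$ and $\ip{\Omega}{\phi(\Lambda)\Omega}=O(\eps_m^2)$, with constants depending also on $\phi$.
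\end{lem}

\begin{proof}
(i) Since $\nu_j$ is centered, $\Pi_{j+1}X_j\Pi_{j+1}=0$. Hence
\begin{equation}\label{hardy}
|\ip{\xi}{S_m\eta}|\le b\sum_{j=1}^m\big(\|E_j\xi\|\,\|\Pi_j\eta\|+\|\Pi_j\xi\|\,\|E_j\eta\|\big).
\end{equation}
For $0\le s<1$ we have
\begin{equation}\label{weights}
\sum_{j=1}^mj^sE_j\le N^s,\qquad\sum_{j=1}^mj^{-s}\Pi_j\le\frac{N^{1-s}}{1-s}.
\end{equation}
With $s=1/2$, the Cauchy--Schwarz inequality yields $\pm S_m\le2\sqrt2\,bN^{1/2}\le2\sqrt2\,(b/a)V_m$.

(ii) The identity follows from $\ip{\Omega}{\Lambda\Omega}=1$. Write $f_m=f_m(0)$ and $Y=f_{m-1}+x^2$. By \eqref{frec} and induction, $Y\ge a^2m$ and $f_m\ge a^2m$. From
\[
\E\frac1Y=\frac1{\E Y}+\frac1{(\E Y)^2}\,\E\frac{(Y-\E Y)^2}{Y}
\]
we get $f_m\ge\E Y-C/m$. Thus $B_m^2-f_m\le C\log(m+1)$, and $\ip{\Omega}{\Lambda^{-1}\Omega}-1=(B_m^2-f_m)/f_m=O(\eps_m^2)$.

(iii) Both $\phi(t)^2$ and $|\phi(t)-\phi'(1)(t-1)|$ are bounded by a multiple of $(t-1)^2/t$. Now apply (ii).
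\end{proof}

The following smoothing lemma loses no constant factor.

\begin{lem}\label{smooth}
For $\eta,\alpha_1\in(0,1)$ and $p\in\mathbb R$, let
\[
\Gamma(p):=\frac1\pi\int_\eta^\infty\Re\,(G_{\mu_n}-G_{\omega_2})(p+iy)\,dy .
\]
Then
\[
\Big|\Delta(\mu_n,\omega_2)-\sup_{|p|\le2\sqrt2\cos\alpha_1}|\Gamma(p)|\Big|\le c\,(\sqrt\eta+\alpha_1^3).
\]
\end{lem}

\begin{proof}
For a distribution function $F$, let $F^\eta$ be its convolution with the Cauchy law of scale $\eta$. Since $\int_\eta^\infty\Re(t+iy)^{-1}dy=\arctan(t/\eta)$, we have $\Gamma=F^\eta_{\mu_n}-F^\eta_{\omega_2}$. In particular, $|\Gamma|\le\Delta(\mu_n,\omega_2)$. Every $F$ satisfies
\[
F^\eta(p-\sqrt\eta)-\sqrt\eta\le F(p)\le F^\eta(p+\sqrt\eta)+\sqrt\eta .
\]
As $\omega_2$ has a bounded density, $\Delta(\mu_n,\omega_2)\le\sup_{\mathbb R}|\Gamma|+c\sqrt\eta$. Finally, for $p\ge p_1:=2\sqrt2\cos\alpha_1$, monotonicity gives
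\[
|\Gamma(p)|\le|\Gamma(p_1)|+1-F^\eta_{\omega_2}(p_1)\le|\Gamma(p_1)|+c\,(\sqrt\eta+\alpha_1^3).
\]
The range $p\le-p_1$ is treated in the same way.
\end{proof}

\section{A differential equation for the Cauchy transform}\label{flow}

Let $\psi:=\Lambda^{-1/4}\Omega$. By Lemma \ref{basic} and Jensen's inequality, $\|\psi-\Omega\|=O(\eps_m)$ and $\|\psi\|\ge1$. Instead of $G_{\mu_m}$, we study
\[
g_m(z):=\ip{\psi}{(z-U_m)^{-1}\psi}=B_m\ip{\Omega}{(zV_m-S_m)^{-1}\Omega},\qquad w_m(z):=\frac1{g_m(z)} .
\]
We first show that the square root of a rank-one perturbation of $V_m^2$ is nearly a rank-one perturbation of $V_m$.

\begin{lem}\label{root}
Let $\chi:=\phi(\Lambda)\Omega$ with $\phi(t)=t^{-1/4}\big((1+\sqrt t)^{-1}-\frac12\big)$. For $|x|\le b$, we have in operator norm
\begin{align*}
D_m(x)&:=V_m^{-1/2}\big((V_m^2+x^2P)^{1/2}-V_m\big)V_m^{-1/2}\\
&\phantom{:}=\frac{x^2}{B_m^2}\Big(\frac12\psi\psi^*+\psi\chi^*+\chi\psi^*+O(\eps_m^2)\Big).
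\end{align*}
\end{lem}

\begin{proof}
Put $\tau=x^2/B_m^2$ and $v_k=(k^2+\Lambda)^{-1}\psi$. The formula $\sqrt t=\frac2\pi\int_0^\infty\big(1-\frac{k^2}{k^2+t}\big)dk$ gives
\[
D_m(x)=\frac{2\tau}\pi\int_0^\infty\frac{v_kv_k^*}{1+\tau\ip{\Omega}{(k^2+\Lambda)^{-1}\Omega}}\,k^2\,dk .
\]
By Lemma \ref{basic}(ii), the denominator is $1+O(1/m)$, uniformly in $k$. Write $v_k=(k^2+1)^{-1}\psi+r_k$ and use
\[
\frac2\pi\int_0^\infty\frac{k^2\,dk}{(k^2+s^2)(k^2+t^2)}=\frac1{s+t},\qquad s,t>0.
\]
In $\frac2\pi\int v_kv_k^*k^2dk$, the terms of degree zero and one in $r_k$ contribute $\frac12\psi\psi^*+\psi\chi^*+\chi\psi^*$. The remaining term has norm at most
\[
\frac2\pi\int_0^\infty\|r_k\|^2k^2\,dk=\Big\langle\Omega,\frac{(1-\sqrt\Lambda)^2}{2\Lambda(1+\sqrt\Lambda)}\,\Omega\Big\rangle=O(\eps_m^2).\qedhere
\]
\end{proof}

Define
\[
\delta_m:=\log\frac{B_{m+1}^2}{B_m^2},\qquad A_z(w):=\frac{z-w}2-\frac1w .
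\]

\begin{lem}\label{step}
Let $T\ge2$, $|z|\le T$, and $\Im z\ge1/T$. For $m\ge T^C$, we have $T^{-C}\le\Im w_m\le|w_m|\le T^C$, $|G_{\mu_m}(z)-1/w_m|\le T^C\eps_m$, and
\begin{equation}\label{euler}
|w_{m+1}-w_m-\delta_mA_z(w_m)|\le T^C\,\frac{\eps_m}m .
\end{equation}
\end{lem}

\begin{proof}
The first two claims follow from the spectral theorem, Lemma \ref{basic}(i), and the bounds on $\psi$. By \eqref{fiber},
\begin{equation}\label{exact}
g_{m+1}=\frac{B_{m+1}}{B_m}\,\E\ip{\psi}{(z-U_m-W_x)^{-1}\psi},\qquad W_x:=\frac x{B_m}\psi\psi^*-zD_m(x).
\end{equation}
Here $\|W_x\|\le T^Cm^{-1/2}$, so we may expand the resolvent in a Neumann series. Lemma \ref{root} and $\|\chi\|=O(\eps_m)$ give
\[
\ip{\psi}{(z-U_m-W_x)^{-1}\psi}=g_m+\Big(\frac x{B_m}-\frac{zx^2}{2B_m^2}\Big)g_m^2+\frac{x^2}{B_m^2}\,g_m^3+O\Big(T^C\frac{\eps_m}m\Big).
\]
We have $\E x=0$, $\E x^2/B_m^2=\delta_m+O(m^{-2})$, and $B_{m+1}/B_m=1+\delta_m/2+O(m^{-2})$. Therefore
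\[
g_{m+1}=g_m+\frac{\delta_m}2\big(g_m-zg_m^2+2g_m^3\big)+O\Big(T^C\frac{\eps_m}m\Big).
\]
Taking reciprocals proves \eqref{euler}.
\end{proof}

Thus $(w_m)$ is an approximate Euler scheme for $w'=A_z(w)$. To solve this equation, write $z\in\C^+$ as
\[
z=2\sqrt2\cos\theta,\qquad\theta=\alpha-i\beta,\qquad0<\alpha<\pi,\quad\beta>0,
\]
and put
\[
w_\pm:=\sqrt2\,e^{\pm i\theta},\qquad\lambda:=\frac12\Big(1-\frac{w_-}{w_+}\Big)=\frac{1-e^{-2i\theta}}2 .
\]
Then $\Im w_+>0>\Im w_-$, $A_z(w)=-(w-w_+)(w-w_-)/(2w)$, and $G_{\omega_2}(z)=1/w_+$. For $w\in\C^+$, define with the principal branch
\[
\zeta(w):=\frac{w-w_+}{w-w_-},\qquad K(w):=(w-w_+)\Big(\frac{w-w_-}{w_+-w_-}\Big)^{2\lambda-1}.
\]
Differentiation shows that
\begin{equation}\label{koenigs}
K'(w)A_z(w)=-\lambda K(w).
\end{equation}
From now on, $L:=\log n$.

\begin{prop}\label{approx}
There is $\kappa=\kappa(a,b)$ such that the following holds for large $n$, with $m_0:=\lceil L^\kappa\rceil$. If $|\Re z|\le3$ and $L^{-6}\le\Im z\le L^6$, then there are $w\in\C^+$, continuous in $z$, and $\ell\in\C$ such that $|G_{\mu_n}(z)-1/w|\le L^{-10}$ and
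\begin{equation}\label{zeta}
\zeta(w)=\zeta(w_{m_0})\,e^{-\lambda(L+\ell)},\qquad|\Re\ell|\le C\log L,\qquad|\Im\ell|\le2\pi .
\end{equation}
\end{prop}

\begin{proof}
On $\C^+$ we have $\Im A_z(w)\ge(\Im z-\Im w)/2$. So along a solution of $w'=A_z(w)$, the imaginary part stays bounded away from zero, and $A_z$ grows at most linearly there. Hence the equation generates a semigroup $(\Phi_s)_{s\ge0}$ of holomorphic self-maps of $\C^+$. By the Schwarz--Pick lemma, these maps do not increase the hyperbolic distance.

Apply Lemma \ref{step} with $T=2L^6$. Together with Taylor's formula, it shows that the hyperbolic distance between $w_{m+1}$ and $\Phi_{\delta_m}(w_m)$ is at most $L^Cm^{-4/3}$ for $m\ge L^C$. Put
\[
s:=\log(B_n^2/B_{m_0}^2),\qquad w:=\Phi_s(w_{m_0}).
\]
Summing over $m_0\le m<n$, we find that the hyperbolic distance between $w$ and $w_n$ is at most $L^Cm_0^{-1/3}$, with $C$ independent of $\kappa$. For large $\kappa$, this gives $|G_{\mu_n}(z)-1/w|\le L^{-10}$ and $L^{-C}\le\Im w\le|w|\le L^C$.

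By \eqref{koenigs}, $K(w)=e^{-\lambda s}K(w_{m_0})$. This is the identity in \eqref{zeta} with
\[
\ell=s-L+2\log(w-w_-)-2\log(w_{m_0}-w_-).
\]
Both logarithms are taken at points of $\C^+$ with modulus in $[L^{-C},L^C]$, and $s-L=O(\log L)$.
\end{proof}

\section{The upper bound: Proof of Theorem \ref{upper}}\label{secupper}

We use Lemma \ref{smooth} with $\eta=L^{-6}$ and $\alpha_1=L^{-3/4}$, so that its error term is $o(L^{-2})$. Replacing all $X_j$ by $-X_j$ turns $\Gamma(p)$ into $-\Gamma(-p)$. It therefore suffices to consider
\[
p=2\sqrt2\cos\alpha_0,\qquad L^{-3/4}\le\alpha_0\le\pi/2 .
\]
We parametrize the ray $z=p+iy$ by $\beta$. On this ray, $\cos\alpha\cosh\beta=\cos\alpha_0$. Hence $\alpha_0\le\alpha\le\pi/2$ and
\begin{equation}\label{ray}
\sin\alpha=\frac{(\sin^2\alpha_0+\sinh^2\beta)^{1/2}}{\cosh\beta},\qquad y=2\sqrt2\,\sin\alpha\sinh\beta .
\end{equation}
Let $w$ be as in Proposition \ref{approx} and write $\zeta=\zeta(w)$. We have
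\begin{equation}\label{diff}
w-w_+=(w_+-w_-)\frac\zeta{1-\zeta},\qquad\Re\lambda=\frac{1-e^{-2\beta}}2+e^{-2\beta}\sin^2\alpha .
\end{equation}

For $y\ge L^6$, Lemma \ref{basic}(i) gives $|G_{\mu_n}-G_{\omega_2}|\le Cy^{-2}$. For $\beta\ge1$ and $y\le L^6$, we have $\Re\lambda\ge2/5$, so \eqref{zeta} and \eqref{diff} give $|w-w_+|\le L^Cn^{-2/5}$. Consequently,
\begin{equation}\label{Gamma}
\Gamma(p)=\frac1\pi\,\Re\int_{\beta_*}^1\Big(\frac1w-\frac1{w_+}\Big)\frac{dy}{d\beta}\,d\beta+O(L^{-4}),
\end{equation}
where $\beta_*\le cL^{-5}$ corresponds to $y=L^{-6}$.

Now let $\beta\le1$. By \eqref{ray} and \eqref{diff},
\begin{gather*}
c^{-1}(\alpha_0+\beta)\le\alpha\le c(\alpha_0+\beta),\qquad\Re\lambda\ge c^{-1}(\beta+\alpha^2),\\
|\Im\lambda|+|w_+-w_-|+\Big|\frac{dy}{d\beta}\Big|\le c\alpha .
\end{gather*}
Since $w_{m_0}$ is closer to $\overline{w_-}$ than to $w_-$, we also have
\[
|\zeta(w_{m_0})|\le1+\frac{|w_+-\overline{w_-}|}{|\Im w_-|}=1+\frac{e^{2\beta}-1}{\sin\alpha}\le1+\frac{c\beta}\alpha .
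\]
As $1/\alpha\le L^{3/4}$, it follows from \eqref{zeta} that, for large $n$,
\[
\log|\zeta|\le\frac{c\beta}\alpha+c\alpha-\frac L2\,\Re\lambda\le-c_1L(\beta+\alpha^2).
\]
In particular, $|w-w_+|\le c/(L\alpha)\le cL^{-1/4}$, and so $|w|\ge1$. We obtain
\begin{equation}\label{dom}
\Big|\Big(\frac1w-\frac1{w_+}\Big)\frac{dy}{d\beta}\Big|\le\frac{c\,(\alpha_0^2+\beta^2)}{\exp(c_1L(\beta+\alpha_0^2))-1}.
\end{equation}
With $u:=L\alpha_0^2$, integration yields
\begin{equation}\label{envelope}
L^2|\Gamma(p)|\le c\,u\,\big|\log(1-e^{-c_1u})\big|+O(1/L).
\end{equation}
The function of $u$ on the right is bounded on $(0,\infty)$, which proves the estimate for $\Delta(\mu_n,\omega_2)$. The moments converge because the supports are uniformly bounded by Lemma \ref{basic}(i).\qed

\section{Lower bounds}\label{seclower}

In this section, all $\nu_j$ are equal to $\nu$. Since $U_n$ is scale invariant, we may assume that $\nu$ has unit variance, so that $B_m^2=m$. In view of \eqref{zeta}, we must show that the first summands do not place $w_m$ too close to the fixed point $w_+$.

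\subsection{Proof of Theorem \ref{sharp}}

The first step is an operator inequality at a real point slightly inside the limiting support. Let
\[
d_m:=\Big(150+2\sum_{j<m}\frac1j\Big)^{-1}.
\]

\begin{lem}\label{barrier}
Let $\nu$ be as in Theorem \ref{sharp}, and put $z_M:=\sqrt2\,(2-d_{M+1}^2)$. For large $M$,
\[
z_MV_M-S_M\ge\sqrt{2M}\,\big(1+\tfrac12d_{M+1}\big)P .
\]
Consequently, $|w_M(z)|\ge\sqrt2\,(1+\frac12d_{M+1})$ whenever $\Re z>z_M$.
\end{lem}

\begin{proof}
We begin with a scalar recursion. Put $H_0:=0.99$ and
\[
H_m:=H_{m-1}+\frac1{z_M\sqrt m-H_{m-1}},\qquad1\le m\le M.
\]
We claim that
\begin{equation}\label{H}
H_{m-1}\le\sqrt{2m-1}-\sqrt{2m}\,d_m,\qquad1\le m\le M+1.
\end{equation}
This is true for $m=1$. If it holds for some $m\le M$, then
\begin{equation}\label{den}
z_M\sqrt m-H_{m-1}\ge\sqrt{2m}\,(1+d_m-d_m^2)\ge1 .
\end{equation}
Use $(1+d_m-d_m^2)^{-1}\le1-d_m+2d_m^2$ and $\sqrt{2m-1}+1/\sqrt{2m}\le\sqrt{2m+1}$. This gives
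\[
\sqrt{2m+1}-H_m\ge\frac{(2m+1)d_m-2d_m^2}{\sqrt{2m}}\ge\sqrt{2m+2}\Big(d_m-\frac{d_m^2}m\Big)\ge\sqrt{2m+2}\,d_{m+1},
\]
which proves \eqref{H}.

Next, put $h_m:=H_m-0.99$ and $q_m:=m-\frac16\sum_{j\le m}j^{-1/2}$. For functions $\xi\colon[0,\infty)\to\mathcal H_m$ and $f\colon[0,\infty)\to\C$ in the Sobolev class $W^{1,2}$, define
\begin{align*}
\mathcal E_m(\xi)&:=z_M\int_0^\infty\big(\|\xi'\|^2+\|V_m\xi\|^2\big)\,dt-\ip{\xi(0)}{S_m\xi(0)},\\
e_m(f)&:=z_M\int_0^\infty\big(|f'|^2+q_m|f|^2\big)\,dt-h_m|f(0)|^2 .
\end{align*}
We prove by induction that
\begin{equation}\label{form}
\mathcal E_m(\xi)\ge e_m(\ip{\Omega}{\xi}),\qquad0\le m\le M .
\end{equation}
For $m=0$ this is an equality. For $m\ge1$ and $r\ge m-\sqrt m/2$, we will use
\begin{equation}\label{trace}
z_M\int_0^\infty\big(|f'|^2+r|f|^2\big)\,dt\ge z_M\sqrt r\,|f(0)|^2\ge(z_M\sqrt m-0.83)\,|f(0)|^2 .
\end{equation}
The last inequality holds because $\sqrt m-\sqrt r\le1-2^{-1/2}$ and $z_M\le2\sqrt2$.

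Let $\xi_x$ be the fiber of $\xi$ over $x=x_m$. Put $f_x=\ip{\Omega}{\xi_x}$, $f=\E f_x=\ip{\Omega}{\xi}$, and $\tilde f_x=f_x-f$. By \eqref{fiber} and the induction hypothesis,
\[
\mathcal E_m(\xi)\ge e_{m-1}(f)+\E\,e_{m-1}(\tilde f_x)+z_M\int_0^\infty\E\,x^2|f_x|^2\,dt-\E\,x|f_x(0)|^2 .
\]
Since $|x^2-1|\le1/6$, we have
\begin{align*}
\E\,x^2|f_x|^2&=|f|^2+2\Re\big(\bar f\,\E(x^2-1)\tilde f_x\big)+\E\,x^2|\tilde f_x|^2\\
&\ge\Big(1-\frac1{6\sqrt m}\Big)|f|^2+\frac{5-\sqrt m}6\,\E|\tilde f_x|^2 .
\end{align*}
Moreover, $q_{m-1}+(5-\sqrt m)/6\ge m-\sqrt m/2$, because $\sum_{j\le m}j^{-1/2}\le2\sqrt m-1$. Applying \eqref{trace} to $\tilde f_x$, we get
\[
\mathcal E_m(\xi)\ge e_m(f)+(h_m-h_{m-1})|f(0)|^2+Z\,\E|\tilde f_x(0)|^2-\E\,x|f_x(0)|^2,
\]
where $Z:=z_M\sqrt m-H_{m-1}+0.16$.

It remains to bound the last two terms. Take $b=\sqrt{7/6}$. Then $Z\ge b$ by \eqref{den}, and $b-1/b<0.16$. With $\tau:=\E\,x\tilde f_x(0)$, the Cauchy--Schwarz inequality gives
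\[
\E|\tilde f_x(0)|^2\ge|\tau|^2,\qquad\E\,(b-x)|f_x(0)|^2\ge\frac{|bf(0)-\tau|^2}b .
\]
Therefore
\[
Z\,\E|\tilde f_x(0)|^2-\E\,x|f_x(0)|^2\ge\Big(Z-b+\frac1b\Big)|\tau|^2-2|f(0)||\tau|\ge-\frac{|f(0)|^2}{z_M\sqrt m-H_{m-1}} .
\]
The right-hand side equals $-(h_m-h_{m-1})|f(0)|^2$, and \eqref{form} follows.

Finally, choose $\xi(t)=e^{-tV_M}\xi_0$. Then $\mathcal E_M(\xi)=\ip{\xi_0}{(z_MV_M-S_M)\xi_0}$. As $q_M\ge M-\sqrt M/2$, \eqref{form} and \eqref{trace} give $z_MV_M-S_M\ge(z_M\sqrt M-H_M)P$. By \eqref{H},
\[
z_M\sqrt M-H_M\ge\sqrt{2M}\Big(1+d_{M+1}-d_{M+1}^2-\frac1{4M}\Big),
\]
which proves the first claim. That claim can be rewritten as $z_M-U_M\ge\sqrt2\,(1+\frac12d_{M+1})\psi\psi^*$. For $\Re z>z_M$, it follows that
\[
|g_M(z)|\le g_M(\Re z)\le\frac1{\sqrt2\,(1+\frac12d_{M+1})}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
We keep the notation of Section \ref{secupper}. The hypothesis on $\nu$ is invariant under reflection, so again only $p\ge0$ has to be considered. The function of $u$ in \eqref{envelope} tends to zero as $u\to0$ and as $u\to\infty$. Thus it suffices to find the asymptotics of $\Gamma(p)$ for $u=L\alpha_0^2$ in a compact subset of $(0,\infty)$. All estimates below are uniform on such a set.

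Put $\beta=t/L$ with $t>0$ fixed. Then $\alpha=\alpha_0+O(\beta^2/\alpha_0)=\alpha_0+O(L^{-3/2})$. From $\lambda=i\theta+\theta^2+O(|\theta|^3)$, we obtain
\[
\lambda(L+\ell)=u+t+i\sqrt{Lu}+o(1).
\]
We have $d_{m_0+1}\ge1/(C\log L)$, whereas $2\sqrt2-p=O(1/L)$. So Lemma \ref{barrier} applies with $M=m_0$. Since $|w_-|\le\sqrt2$, it gives
\[
|1-\zeta(w_{m_0})|=\frac{|w_+-w_-|}{|w_{m_0}-w_-|}=O(L^{-1/2}\log L).
\]
Hence \eqref{zeta} becomes $\zeta=\exp(-u-t-i\sqrt{Lu})+o(1)$. Furthermore,
\[
w_+-w_-\sim2\sqrt2\,i\alpha_0,\qquad ww_+\to2,\qquad\frac{dy}{d\beta}\sim2\sqrt2\,\alpha_0 .
\]
Insert these relations and \eqref{diff} into \eqref{Gamma}. By \eqref{dom}, the resulting integrand in $t$ is dominated by $c(u+t^2)/(e^{c_1(u+t)}-1)$. We conclude that
\begin{align*}
L^2\,\Gamma(p)&=\frac{4u}\pi\,\Im\int_0^\infty\frac{dt}{\exp(u+t+i\sqrt{Lu})-1}+o(1)\\
&=-\frac{4u}\pi\,\arg\big(1-e^{-u-i\sqrt{Lu}}\big)+o(1).
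\end{align*}
For $0<r<1$, the maximum of $|\arg(1-re^{is})|$ over $s\in\mathbb R$ is $\arcsin r$. The phase $\sqrt{Lu}$ runs through a full period while $u$ changes by $O(L^{-1/2})$. Thus $L^2\sup|\Gamma(p)|\to c_*$, and Lemma \ref{smooth} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{nopoly}}

Let $\nu$ be symmetric and $(a,b)$-admissible, and put $\gamma:=21/40$. We will show that $m^\lambda K(w_m)$ converges to an analytic function of $z$ which is not identically zero. Its non-vanishing is detected near $z=\infty$, where $\lambda$ is close to $1/2$. There we need an error exponent larger than $1/2$.

\begin{lem}\label{better}
There is $r>0$ such that, locally uniformly in $|z|>r$,
\begin{gather}
w_{m+1}=w_m+\delta_mA_z(w_m)+O(m^{-1-\gamma}),\label{euler2}\\
g_m(z)=\ip{\Lambda^{1/4}\Omega}{(z-U_m)^{-1}\Lambda^{1/4}\Omega}+O(m^{-\gamma}).\label{swap}
\end{gather}
\end{lem}

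\begin{proof}
Write $R=(z-U_m)^{-1}$. Let $\mathcal M\subset\mathcal H_m$ be the space of polynomials of degree at most one in each variable, and let $Q$ be the orthogonal projection onto it. Note that $Q$ commutes with $N$. Our first aim is to show that $R\psi$ is close to $\mathcal M$. Put
\[
\widehat U:=N^{-1/4}S_mN^{-1/4},\qquad\xi:=(z-Q\widehat UQ)^{-1}\Omega\in\mathcal M,\qquad J:=V_m^{1/2}N^{-1/4}.
\]
Then $a\le J^*J\le b$, $J^*U_mJ=\widehat U$, and $J^*\psi=\Omega$. Therefore
\begin{equation}\label{resid}
J^*\big((z-U_m)J\xi-\psi\big)=z(J^*J-1)\xi-(1-Q)\widehat U\xi .
\end{equation}

By \eqref{hardy} and \eqref{weights} with $s=1/4$ and $s=3/4$, we have $\|N^{-1/8}\widehat UN^{1/8}\|\le C$. Since $N\Omega=m\Omega$, a Neumann series gives, for large $r$,
\begin{equation}\label{low}
\|\xi\|\le C,\qquad\|N^{-1/8}\xi\|\le Cm^{-1/8}.
\end{equation}
For $\eta\in\mathcal M$, write $E_j\eta=x_j\eta_j$, where $\eta_j$ depends only on $x_{j+1},\dots,x_m$. Then $(1-Q)S_m\eta=\sum_j(x_j^2-1)\eta_j$ is an orthogonal sum of norm at most $C\|\eta\|$. Hence $\|(1-Q)\widehat U\xi\|\le C\|N^{-1/4}\xi\|\le Cm^{-1/8}$.

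The proof of \eqref{hardy} also applies to $V_m^2-N=\sum_j(x_j^2-1)\Pi_j$ and gives $\|V_m^2-N\|\le C\sqrt m$. Let $\Pi$ be the spectral projection of $N$ for $[m^{3/4},\infty)$. We have
\[
\|V_m^{1/2}-N^{1/4}\|\le\|V_m^2-N\|^{1/4},\qquad V_m-N^{1/2}=\int_0^\infty e^{-tV_m}(V_m^2-N)e^{-tN^{1/2}}dt .
\]
These show that $(J-1)\Pi$ and $(J^*J-1)\Pi$ have norm $O(m^{-1/16})$. By \eqref{low}, $\|(1-\Pi)\xi\|=O(m^{-1/32})$. Now \eqref{resid} yields
\[
R\psi=J\xi+O(m^{-1/32})=\xi+O(m^{-1/32}).
\]

The operator $V_m^2$ commutes with every sign change $x_j\mapsto-x_j$. So for $\phi$ as in Lemma \ref{basic}(iii), the function $\phi(\Lambda)\Omega$ is even in each variable, and $Q\phi(\Lambda)\Omega=P\phi(\Lambda)\Omega$. It follows that
\begin{equation}\label{cross}
\ip{\phi(\Lambda)\Omega}{R\psi}=O(\eps_m^2+\eps_mm^{-1/32})=O(m^{-\gamma}).
\end{equation}
The same holds with $R^*$ in place of $R$. The choice $\phi(t)=t^{1/4}-t^{-1/4}$ gives \eqref{swap}.

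For \eqref{euler2}, expand \eqref{exact} to third order in $W_x$. Since $D_m(x)$ is even in $x$ and odd terms have mean zero,
\[
\E\ip{\psi}{(z-U_m-W_x)^{-1}\psi}=g_m-z\,\E\ip{\psi}{RD_m(x)R\psi}+\frac{g_m^3}m+O(m^{-2}).
\]
By Lemma \ref{root} and \eqref{cross}, $\E\ip{\psi}{RD_m(x)R\psi}=g_m^2/(2m)+O(m^{-1-\gamma})$. For large $r$ and $m$, the number $zg_m$ is close to $1$. So we may take reciprocals as in Lemma \ref{step}.
\end{proof}

\begin{lem}\label{deficit}
There is $c_\nu>0$ such that $\|U_m\Lambda^{1/4}\Omega\|^2\le2-c_\nu/\sqrt m$ for all $m\ge1$.
\end{lem}

\begin{proof}
We have $S_m\Omega=\sum_jx_j$, and $V_m$ commutes with the sign changes. Hence
\[
\sqrt m\,\|U_m\Lambda^{1/4}\Omega\|^2=\ip{S_m\Omega}{V_m^{-1}S_m\Omega}=\sum_{j=1}^m\ip{x_j}{V_m^{-1}x_j}.
\]
On functions that are odd in $x_j$, the operators $X_i^2$ with $i>j$ vanish. Using $t^{-1/2}=\frac2\pi\int_0^\infty(k^2+t)^{-1}dk$, \eqref{fiber}, and \eqref{frec}, we get
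\begin{align*}
\ip{x_j}{V_m^{-1}x_j}&=\frac2\pi\int_0^\infty\E\,\frac{x^2}{f_{j-1}(k)+x^2}\,dk\\
&=\frac2\pi\int_0^\infty\Big(1-\frac{f_{j-1}(k)}{f_j(k)}\Big)dk\le\frac2\pi\int_0^\infty\log\frac{f_j(k)}{f_{j-1}(k)}\,dk .
\end{align*}
For $j=1$ the inequality is strict; let $c_\nu$ be the difference of its two sides. The logarithms telescope, and $f_m(k)\le k^2+m$ by Jensen's inequality. So the sum over $j$ is at most
\[
\frac2\pi\int_0^\infty\log\Big(1+\frac m{k^2}\Big)dk-c_\nu=2\sqrt m-c_\nu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{nopoly}]
Let $\mathcal D_1:=\{z\in\C^+:\alpha<\pi/4\}$ and $\mathcal D_2:=\{|z|>r\}$. Their union is connected. On $\mathcal D_1$ we have $\Re\lambda<1/2$. The functions $w_\pm$ and $\lambda$ extend analytically to $\mathcal D_2$. After enlarging $r$, we may assume that on $\mathcal D_2$ we have $\Re\lambda<\gamma$, and that $(w_m-w_-)/(w_+-w_-)$ is within $1/2$ of $1$ for large $m$. In particular, $K(w_m)$ is analytic in $z$ on $\mathcal D_1\cup\mathcal D_2$.

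By \eqref{koenigs}, Taylor's formula, \eqref{euler}, and \eqref{euler2}, we have locally uniformly
\[
(m+1)^\lambda K(w_{m+1})-m^\lambda K(w_m)=
\begin{cases}
O(m^{\Re\lambda-1}\eps_m)&\text{on }\mathcal D_1,\\
O(m^{\Re\lambda-1-\gamma})&\text{on }\mathcal D_2 .
\end{cases}
\]
Both bounds are summable. Thus $\rho(z):=\lim_mm^\lambda K(w_m)$ exists and is analytic on $\mathcal D_1\cup\mathcal D_2$.

Suppose that $\rho\equiv0$. Summing the increments from $m$ to infinity gives $K(w_m)=O(m^{-\gamma})$ on the circle $|z|=2r$, and hence $g_m-G_{\omega_2}=O(m^{-\gamma})$ there. By \eqref{swap} and Cauchy's formula, $\|U_m\Lambda^{1/4}\Omega\|^2=2+O(m^{-\gamma})$. Since $\gamma>1/2$, this contradicts Lemma \ref{deficit}.

So the zeros of $\rho$ are isolated. Let $0<\epsilon<1/3$. As $\lambda\to0$ for $z\to2\sqrt2$, there is $z\in\mathcal D_1$ with $\Re\lambda<\epsilon$ and $\rho(z)\ne0$. At this point, $w_n$ stays in a compact subset of $\C^+$, so $n^{\Re\lambda}|w_n-w_+|$ is bounded away from zero for large $n$. By Lemma \ref{step}, the same is true of $n^{\Re\lambda}|G_{\mu_n}(z)-G_{\omega_2}(z)|$. Integration by parts gives
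\[
|G_{\mu_n}(z)-G_{\omega_2}(z)|\le\frac{\pi\,\Delta(\mu_n,\omega_2)}{\Im z},
\]
and therefore $n^\epsilon\Delta(\mu_n,\omega_2)\to\infty$.
\end{proof}

\section{Boolean self-normalized sums: Proof of Proposition \ref{boole}}\label{secboole}

Write $L^2(\nu)=\C\Omega\oplus\mathcal K$ and $P=\Omega\Omega^*$. Let $X$ be multiplication by $x$ on this space, and put $h:=X\Omega\in\mathcal K$. In the standard Boolean model, $X_j$ acts on $\C\Omega\oplus\mathcal K^{\oplus n}$. It acts as $X$ on the sum of $\C\Omega$ and the $j$-th copy of $\mathcal K$, and as zero on the other copies. In particular, $V_n^2\ge a^2$.

The vectors invariant under permutations of the copies form a reducing subspace for $S_n$ and $V_n^2$. We identify it with $L^2(\nu)$ by $t\Omega+f\mapsto t\Omega+n^{-1/2}(f,\dots,f)$. With $D:=\sqrt n\,P+(1-P)$, the restrictions to this subspace are
\[
S_n=DXD=\sqrt n\,(\Omega h^*+h\Omega^*)+O(1),\qquad V_n^2=DX^2D .
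\]
Thus $V_n^{-2}\to T:=(1-P)X^{-2}(1-P)$ in norm, and $V_n^{-1/2}h\to v:=T^{1/4}h$. Since $T\ge b^{-2}$ on $\mathcal K$, the vector $v\in\mathcal K$ is non-zero.

As before, put $\Lambda=V_n^2/n$ and $\psi=\Lambda^{-1/4}\Omega$. We have $\|(\Lambda-1)\Omega\|=O(n^{-1/2})$ and $\|\Lambda^{-1/2}\Omega\|\le1/a$. The inequality $(t^{-1/4}-1)^2\le|t-1|\,t^{-1/2}$ and the Cauchy--Schwarz inequality give $\psi\to\Omega$. Therefore, in norm,
\[
n^{-1/4}U_n=\psi\,(V_n^{-1/2}h)^*+(V_n^{-1/2}h)\,\psi^*+O(n^{-1/4})\longrightarrow\Omega v^*+v\Omega^* .
\]
The limit has distribution $\frac12(\delta_{-\vartheta}+\delta_\vartheta)$ with $\vartheta=\|v\|$. If $\nu$ is symmetric, then $T$ acts on odd functions as $X^{-2}$, and so $\vartheta^2=\int|x|\,\nu(dx)$.\qed

\end{document}
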